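# A Short Proof of the ActiveHedge Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit multiclass prediction with expert advice when labels are costly and a few examples may be played out of turn. Kumar, Abernethy and Saligrama (2022) showed that, on a $\zeta$-compact prediction matrix, their algorithm ActiveHedge retains the regret bound of Hedge while querying few labels. We give a short, self-contained proof for the same algorithm, with a smaller constant in the sample size. The original proof tracks each expert's distance from the best expert. Ours counts mistakes on the contested examples, which reduces the analysis to one union bound and one linear recurrence. It also shows that the label bound holds even when no expert is good. As a supplement, we obtain guarantees of the same order from a burn-in rule that has no epochs and does not need to know $\zeta$.

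## 1. Introduction

In prediction with expert advice, a learner predicts $M$ labels in turn, helped by $N$ experts, and tries to do almost as well as the best of them. If some expert makes at most $\epsilon M$ mistakes, the Hedge algorithm (Freund & Schapire, 1997) has regret at most $\sqrt{2\epsilon M\ln N}+\ln N$. Hedge, however, looks at every label. How many of them does a learner need?

Kumar et al. (2022) studied this question when the experts' predictions are known in advance and the learner may move a few examples to the front of the queue in a *burn-in* phase. Their answer depends on a parameter $\zeta$ of the prediction matrix, its *compactness*.

**Theorem 1.1** (Informal; Kumar et al., 2022). *With high probability, ActiveHedge meets the regret bound of Hedge using a burn-in of $\tilde O(\zeta)$ rounds and $O(\zeta\epsilon M)$ further label queries.*

Our purpose is to prove this theorem more simply. We keep the algorithm, its thresholds, its number of epochs and its learning rate. The precise statement is Theorem 3.1, and its proof is in Appendix A. The published formula for the sample size needs a small correction in one degenerate range, which we explain after the statement.

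The same tools give a second result, on which the first does not depend.

**Theorem 1.2** (Informal). *The guarantees of Theorem 1.1 are also achieved by a burn-in that drops an expert after a fixed number of observed mistakes. This rule does not use $\zeta$.*

**Distances vs Mistakes** ActiveHedge maintains a shrinking set of candidate experts. One must show that the best expert $b$ remains a candidate, and that the candidates come to disagree on few examples. The original proof splits the candidates in each epoch into those near $b$ and those far from it. A far expert is shown to make many mistakes by comparison with $b$, and this comparison needs $b$ to be a candidate still. The survival of $b$, in turn, needs the far experts of the previous epoch to be gone. The two claims are therefore proved by a joint probabilistic induction, which takes nine lemmas, four tail computations and a separate base case.

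We remove this mutual dependence. Wherever two candidates disagree, one of them is wrong. So compactness bounds the number of contested examples directly by the candidates' mistake counts, which are what the algorithm already estimates. This gives a recurrence for the number of contested examples in which $b$ does not appear. The survival of $b$ then follows in one line. Probability enters once, at the start, with no inductive hypothesis.

**Related Work** The algorithm, the notion of compactness and the theorem are due to Kumar et al. (2022), and theirs is the only earlier proof we know. We keep their final step, which reduces the regret to that of Hedge once $b$ is known to survive. Label-efficient prediction without a burn-in was studied by Cesa-Bianchi et al. (2005) and Castro et al. (2023), whose guarantees do not involve compactness.

Sampling where the candidates disagree goes back to Cohn et al. (1994) and, with noise, to the $A^2$ algorithm of Balcan et al. (2006). The near/far argument resembles the analysis of $A^2$ by Hanneke (2007). Ours is closer to the usual noise-free analysis (see Hanneke, 2011), in which small error on the disagreement region forces that region to shrink. The observation that a disagreement implies a mistake is standard; Price & Zhou (2023), for example, use it for pairwise elimination. Our contribution is to use these ideas to separate the two halves of the ActiveHedge analysis.

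The rule in Section 4 filters a stream of uniform draws, as in Cohn et al. (1994), and we count its queries by summing query probabilities along the stream, as in Dasgupta et al. (2007). Dropping an expert who exceeds a mistake allowance is also a classical device (see Cesa-Bianchi et al., 1996).

## 2. Notation, Setting, and Background

The entry $X_{i,j}$ of the matrix $\mathbf X\in[K]^{M\times N}$ is the prediction of expert $j$ on example $i$. We take $N\ge2$, since one expert needs no queries. The labels $y_1,\dots,y_M\in[K]$ are arbitrary and fixed in advance. A prediction $\hat y\in\Delta_K$ has loss $\ell(\hat y,y)=\frac12\|\hat y-\delta_y\|_1=1-\hat y(y)$. We write $b$ for an expert with the fewest mistakes, so the regret is

$$\mathrm{REG}=\sum_{i=1}^M\Big(\ell(\hat y_i,y_i)-\mathbb 1[X_{i,b}\ne y_i]\Big).$$

### 2.1. Basics: Hedge

Hedge keeps a weight for each of the $N$ experts, initially 1. In a *Hedge round* it predicts the weighted average of the vectors $\delta_{X_{i,j}}$, queries $y_i$, and multiplies the weight of each mistaken expert by $e^{-\eta}$. Like the original proof, ours uses the following classical bound, whose proof we recall in Appendix D.

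**Theorem 2.1** (Freund & Schapire, 1997). *Let $L^*>0$ and $\eta=\ln\big(1+\sqrt{2\ln N/L^*}\big)$. On any sequence of Hedge rounds, if an expert makes $L\le L^*$ mistakes, then Hedge has total loss at most $L+\sqrt{2L^*\ln N}+\ln N$.*

### 2.2. Compactness

**Definition 2.2** (Kumar et al., 2022). The *points of contention* of $V\subseteq[N]$ are

$$\mathrm{PoC}(V)=\{i\in[M]: X_{i,j}\ne X_{i,j'}\text{ for some }j,j'\in V\}.$$

For $\zeta\ge1$, the matrix $\mathbf X$ is *$\zeta$-compact* if every $V$ with $|V|\ge 2$ satisfies

$$|\mathrm{PoC}(V)|\le\zeta\max_{j,j'\in V}|\mathrm{PoC}(\{j,j'\})|.$$

### 2.3. Online active learning with a burn-in

The learner sees $\mathbf X$ at the outset and *plays* each example once: it predicts, and may then query the label. In Phase I, the burn-in, it chooses which examples to play. In Phase II it plays the rest in their given order.

## 3. Algorithm and Performance Guarantee

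### 3.1. A Review of ActiveHedge

> **Algorithm 1: ActiveHedge** (Kumar et al., 2022)
>
> **Parameters:** $\epsilon,\zeta,\eta,k,T$. Start with $V^0=[N]$, and write $S^\tau=\mathrm{PoC}(V^\tau)$.
>
> **Phase I.** For each epoch $\tau=0,\dots,T-1$:
> 1. Draw $k$ examples independently and uniformly from $S^\tau$. Play a Hedge round on each one not already played.
> 2. For $j\in V^\tau$, let $Z_j^\tau$ be the number of the $k$ draws on which $j$ is wrong.
> 3. Set
> $$V^{\tau+1}=\Big\{j\in V^\tau:\ \frac{Z_j^\tau}{k}\le\frac{M}{2|S^\tau|}\Big(\frac1{2^{\tau+1}\zeta}-\epsilon\Big)\Big\}.$$
>
> **Phase II.** Take the unplayed examples in order. On those in $S^T$, play a Hedge round. On the others, follow the common prediction of $V^T$ without a query.

Two conventions make this well defined. An epoch with $S^\tau=\emptyset$ does nothing and sets $V^{\tau+1}=V^\tau$. If $V^T$ is empty, Phase II predicts arbitrarily.

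### 3.2. Regret and Label Guarantees

**Theorem 3.1.** *Let $\epsilon>0$ and $0<\rho<1$. Suppose that $\mathbf X$ is $\zeta$-compact, that $10\epsilon\zeta\le1$, and that $b$ makes at most $\epsilon M$ mistakes. Run ActiveHedge with*

$$T=\Big\lceil\log_2\frac1{10\epsilon\zeta}\Big\rceil,\qquad \eta=\ln\Big(1+\sqrt{\frac{2\ln N}{\epsilon M}}\Big),\qquad k\ge60\,\zeta\ln\frac{2NT}{\rho},\tag{1}$$

*where the integer $k$ is unused if $T=0$. Then, with probability at least $1-\rho$:*

1. *at most $Tk+20\zeta\epsilon M$ labels are queried;*
2. *Phase I lasts at most $Tk$ rounds;*
3. *$\mathrm{REG}\le\sqrt{2\epsilon M\ln N}+\ln N$.*

Theorem 3.1 of Kumar et al. (2022) takes $k=\lceil192\zeta\log(N\lambda/\rho)\rceil$, where $\lambda=\log_2\frac1{10\epsilon\zeta}$ stands for the number of epochs. With $\lambda$ rounded up to $T$, this $k$ always satisfies (1), and item 1 gives their bound $O(\zeta\lambda\log(N\lambda/\rho)+\zeta\epsilon M)$. Without rounding, it satisfies (1) whenever $\lambda^3\ge2(\rho/N)^2$, and in particular whenever $20\epsilon\zeta\le1$. For smaller positive $\lambda$ the unrounded formula can give $k=1$, and the published statement, read literally, can then fail. Appendix B verifies these remarks.

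The proof of Theorem 3.1 is in Appendix A. In outline, a union bound shows that all sampled mistake counts are accurate. The candidates who survive an epoch therefore make few mistakes on $S^\tau$, and compactness gives

$$|S^{\tau+1}|\le\frac34\cdot\frac{M}{2^\tau}+\frac{|S^\tau|}{15}.$$

Hence $|S^\tau|\le2^{1-\tau}M$. This bounds the queries, and it also makes the sampling error too small to eliminate $b$. Only the regret bound uses the assumption on $b$, so we also obtain the following.

**Corollary 3.2.** *Items 1 and 2 hold with probability at least $1-\rho$ for every label sequence, even if every expert makes more than $\epsilon M$ mistakes.*

## 4. Removing the epochs

ActiveHedge needs an upper bound on $\zeta$, and Kumar et al. (2022) give an $O(N^4M)$-time algorithm to find one. The following variant needs no such bound.

> **Algorithm 2: Burn-in by strikes**
>
> **Parameters:** $\epsilon,\rho,\eta$. Set $x=\ln\frac{N+1}{\rho}$, $n=\lfloor x/\epsilon\rfloor$ and $V=[N]$.
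>
> **Phase I.** For $t=1,\dots,n$, draw $I_t$ independently and uniformly from $[M]$. If $I_t\notin\mathrm{PoC}(V)$, ignore the draw. Otherwise:
> 1. Play a Hedge round on $I_t$, unless it has already been played.
> 2. Give a strike to each expert in $V$ who is wrong on $I_t$.
> 3. Remove from $V$ every expert with more than $3x$ strikes.
>
> **Phase II.** Proceed as in Algorithm 1, with the final $V$ in place of $V^T$.

**Theorem 4.1.** *Take the hypotheses of Theorem 3.1 with $10\epsilon\zeta<1$, and let $T$ and $\eta$ be as in (1). With probability at least $1-\rho$, Algorithm 2 plays at most $39\,\zeta T\ln\frac{N+1}{\rho}$ examples in Phase I, queries at most $27\zeta\epsilon M$ labels in Phase II, and has regret at most $\sqrt{2\epsilon M\ln N}+\ln N$.*

The proof is in Appendix C. It needs neither induction nor conditioning, since all its events concern one independent uniform sample.

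## A. Proof of Theorem 3.1

We use two lemmas. The first is the only place where this proof uses compactness. The second is a standard Chernoff bound.

**Lemma A.1.** *Let $\mathrm{PoC}(V)\subseteq S$ and $a\ge0$. If every expert in $V$ makes at most $a$ mistakes on $S$, then $|\mathrm{PoC}(V)|\le2\zeta a$.*

*Proof.* Two experts in $V$ disagree only within $S$, and at each disagreement at least one of them is wrong. So they disagree on at most $2a$ examples, and compactness gives the claim. (If $|V|\le1$, then $\mathrm{PoC}(V)$ is empty.) $\square$

**Lemma A.2.** *Let $Z$ be a sum of independent indicators, let $\mu=\mathbb EZ$, and let $x>0$. Each of the inequalities*

$$Z\le\tfrac32(\mu+x),\qquad \mu\le\tfrac32Z+2x$$

*fails with probability at most $e^{-x}$.*

*Proof.* Let $p_i$ be the means of the indicators. For $s>0$ we have $\mathbb E s^Z=\prod_i(1+(s-1)p_i)\le e^{(s-1)\mu}$. By Markov's inequality, $Z\ln s\le(s-1)\mu+x$ except with probability at most $e^{-x}$. Take $s=2$ and $s=\frac12$, and use $\frac23<\ln2<\frac34$. $\square$

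*Proof of Theorem 3.1 and Corollary 3.2.* Put $r_\tau=M/(2^{\tau+1}\zeta)$. The choice of $T$ gives

$$r_T\le5\epsilon M,\qquad r_\tau>5\epsilon M\quad(0\le\tau<T).\tag{2}$$

For $j\in V^\tau$, let $e_j^\tau$ be the number of mistakes of $j$ on $S^\tau$, and let $\hat e_j^\tau=|S^\tau|Z_j^\tau/k$ be its estimate. The algorithm keeps $j$ exactly when

$$\hat e_j^\tau\le\tfrac12(r_\tau-\epsilon M).\tag{3}$$

An epoch with $S^\tau=\emptyset$ removes no expert and leaves $S^{\tau+1}=\emptyset$, so such epochs need no analysis.

**Sampling.** Given the history before epoch $\tau$, the count $Z_j^\tau$ is binomial with mean $ke_j^\tau/|S^\tau|$. Apply Lemma A.2 with $x=k/(60\zeta)$ and multiply by $|S^\tau|/k$. This gives

$$\hat e_j^\tau\le\frac32e_j^\tau+\frac{|S^\tau|}{40\zeta},\qquad e_j^\tau\le\frac32\hat e_j^\tau+\frac{|S^\tau|}{30\zeta}\tag{4}$$

for all epochs $\tau$ and all $j\in V^\tau$, except with probability at most $2NTe^{-x}\le\rho$. Assume (4) from now on. The rest of the proof is deterministic.

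**Label complexity.** By (3) and (4), every expert in $V^{\tau+1}$ makes at most $\frac34r_\tau+|S^\tau|/(30\zeta)$ mistakes on $S^\tau\supseteq S^{\tau+1}$. Lemma A.1 gives

$$|S^{\tau+1}|\le\tfrac32\zeta r_\tau+\tfrac1{15}|S^\tau|.$$

Since $|S^0|\le M=2\zeta r_0$, $r_\tau=2r_{\tau+1}$ and $\frac32+\frac4{15}<2$, induction yields

$$|S^\tau|\le4\zeta r_\tau\qquad(0\le\tau\le T).\tag{5}$$

Phase I plays at most $Tk$ examples. Phase II queries at most $|S^T|\le20\zeta\epsilon M$ labels, by (5) and (2). This proves items 1 and 2. We have not used $b$, so it also proves Corollary 3.2.

**Regret bound.** If $b\in V^\tau$ with $\tau<T$, then (4), (5) and (2) give

$$\hat e_b^\tau\le\tfrac32\epsilon M+\tfrac1{10}r_\tau\le\tfrac12(r_\tau-\epsilon M).$$

So $b$ passes every test (3), and $b\in V^T$. Outside the Hedge rounds the learner therefore makes the same prediction as $b$. On the Hedge rounds $b$ makes at most $\epsilon M$ mistakes. Theorem 2.1, applied to these rounds in the order played with $L^*=\epsilon M$, gives item 3. $\square$

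## B. The published sample size

Let $\lambda=\log_2\frac1{10\epsilon\zeta}>0$, so that $T=\lceil\lambda\rceil$. Consider $k=\lceil192\zeta\log u\rceil$, with the logarithm in base $e$ or base 2. If $u^3\ge2NT/\rho$, then $k\ge64\zeta\ln(2NT/\rho)$, so (1) holds. This covers the following cases.

- For the rounded choice $u=NT/\rho$, we have $u\ge2$ and hence $u^3\ge2u=2NT/\rho$.
- For $u=N\lambda/\rho$ with $\lambda\ge1$, we have $u\ge2$ and $T\le2\lambda$, and hence $u^3\ge4u\ge2NT/\rho$.
- For $u=N\lambda/\rho$ with $\lambda<1$, we have $T=1$, and the condition reads $\lambda^3\ge2(\rho/N)^2$.

The published order of the label bound follows in each case. If $\lambda\ge1$, then $Tk=O(\zeta\lambda\log(N\lambda/\rho))$. If $\lambda<1$, there are only $M<20\zeta\epsilon M$ labels in all.

The unrounded formula cannot be valid for all $\lambda>0$. Take $N=K=2$ and two experts who disagree everywhere, so that $\zeta=1$. Let $\rho=1/100$ and $\lambda=e^{0.001}/200$, which gives $\epsilon\approx0.0997$ and $k=T=1$. Let $M$ be a multiple of 20, and let $b$ make exactly $M/20$ mistakes. With probability $1/20>\rho$, the single draw is a mistake of $b$. Then only the other expert survives, and the regret is at least $0.9M$, which violates item 3.

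## C. Proof of Theorem 4.1

*Proof.* Let $d_j=|\mathrm{PoC}(\{j,b\})|$ and $A=24\zeta x$. Define the nonrandom sets

$$C_t=\mathrm{PoC}\big(\{j: t\,d_j\le12xM\}\big),\qquad 0\le t\le n.$$

For $t\ge1$, any two of the experts defining $C_t$ disagree on at most $24xM/t$ examples, so $|C_t|\le AM/t$ by compactness.

At most $N+1$ applications of Lemma A.2 show that the following hold together with probability at least $1-(N+1)e^{-x}=1-\rho$.

- **(a)** Expert $b$ is wrong on at most $3x$ of the $n$ draws. Here the mean is at most $\epsilon n\le x$.
- **(b)** Whenever $t\le n$ and $t\,d_j>12xM$, experts $j$ and $b$ disagree on more than $6x$ of the first $t$ draws. For each $j\ne b$ it suffices to treat the least such $t$, where the mean exceeds $12x$.
- **(c)** At most $\frac32(\mu+x)$ of the indices $0\le t<n$ have $I_{t+1}\in C_t$, where $\mu=\sum_{t<n}|C_t|/M$.

Assume all three, and let $V_t$ be the candidate set after $t$ draws.

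**Regret bound.** By (a), $b$ is never removed. The regret bound follows from Theorem 2.1 as in Appendix A.

**Label complexity.** Let $j\in V_t$. Each of the first $t$ draws on which $j$ and $b$ disagree was a point of contention when drawn, so it gave a strike to one of them. There are thus at most $6x$ such draws, and (b) gives $t\,d_j\le12xM$. Hence $\mathrm{PoC}(V_t)\subseteq C_t$.

Since $x>1$ and $\epsilon<1/10$, we have $n\ge0.9x/\epsilon$. Phase II therefore queries at most $|C_n|\le AM/n\le27\zeta\epsilon M$ labels.

For Phase I, note that $n/A\le1/(24\epsilon\zeta)\le2^{T-1}$, so

$$\mu\le1+\int_0^{2^{T-1}A}\min\{1,A/s\}\,ds\le1+AT.$$

By (c), Phase I plays at most $\frac32(1+24\zeta xT+x)\le39\zeta xT$ examples. $\square$

## D. Proof of Theorem 2.1

*Proof.* This is the argument of Freund & Schapire (1997). Let $H$ be the total loss of Hedge. A round with loss $\ell$ multiplies the total weight by $1-(1-e^{-\eta})\ell$. The given expert ends with weight $e^{-\eta L}$, so

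$$e^{-\eta L}\le N\exp\big(-(1-e^{-\eta})H\big).$$

Put $a=\sqrt{2\ln N/L^*}$, so that $e^\eta=1+a$. Using $\eta\le\sinh\eta=\frac{a(2+a)}{2(1+a)}$, we get

$$H\le\Big(1+\frac1a\Big)(\eta L+\ln N)\le L+\frac{aL^*}{2}+\frac{\ln N}{a}+\ln N=L+\sqrt{2L^*\ln N}+\ln N.\qquad\square$$
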